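\documentclass[draftclsnofoot,onecolumn,12pt]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb,dsfont,bm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\e}{{\rm e}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\one}{\mathds{1}}
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof of the High-Rate Law\\ for List Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $k$-list estimator turns one observation into $k$ candidates for an unknown vector in $\R^d$ and is charged the squared error of the best one. Zlatanov, Gohari, Shahrivari, and Rudakov showed that the optimal distortion is asymptotic to $k^{-2/d}$ times the Zador constant times the mean Zador functional of the posterior. Their proof invokes Zador's theorem, Pierce's inequality, and an interchange theorem for normal integrands. We give a short proof that assumes none of the three. A small fraction of the list is reserved for an explicit grid whose error is bounded at every point of $\R^d$. This one bound replaces the posterior by a step function, tails included, prevents distinct cubes from sharing candidates, and justifies averaging over the observation. What remains is scaling and Jensen's inequality. The boundedness, differentiability, and Zador-integrability hypotheses of the original theorem are not needed.
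\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{n} estimator that may return $k$ candidates can spread them over the region where the target is likely to lie. The resulting problem, \emph{$k$-list estimation}, was formulated by Zlatanov, Gohari, Shahrivari, and Rudakov \cite{ZGSR}. Their main theorem \cite[Theorem~1]{ZGSR} determines the leading term of the optimal distortion as $k\to\infty$, including its constant. They set it against a lower bound for $k$ agents that estimate separately \cite[Theorem~2]{ZGSR}.

The proof of the main theorem in \cite{ZGSR} takes a few lines, because the work is done by two results of quantization theory. Zador's theorem gives the limit for each posterior, and Pierce's inequality allows this limit to be averaged. The established proof of Zador's theorem passes in turn through the uniform law on a cube, step densities, compactly supported laws, and laws with unbounded support. Pierce's inequality has a separate proof by random coding.

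This paper proves the main theorem from first principles in a single pass. The idea is to use a \emph{pointwise} form of Pierce's inequality, which follows from the mean value theorem, and to keep the corresponding grid in the list in both the converse and the achievability argument.

\subsection{Choice of performance metric}

As in \cite{ZGSR}, a list $\widehat{\bm X}_1,\ldots,\widehat{\bm X}_k$ for a target $\bm X\in\R^d$ is scored by
\[
\E\Big[\min_{1\le i\le k}\|\bm X-\widehat{\bm X}_i\|_2^2\Big].
\]
Adding candidates never increases this score, and changing $k$ by a factor $1\pm\varepsilon$ changes $k^{-2/d}$ by a factor $1+O(\varepsilon)$. For this reason, reserving $\varepsilon k$ candidates will cost nothing once $\varepsilon\to0$.

\subsection{Contributions}

\noindent\textbf{(1) A self-contained proof of the high-rate law:}
We prove \cite[Theorem~1]{ZGSR} in every dimension and with the exact constant. No result on quantization or measurable selection is assumed. The tools are the inequalities of Jensen, H\"older, and Minkowski, dominated convergence, and approximation by step functions.

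\noindent\textbf{(2) One estimate in place of several stages:}
Lemma~\ref{lem:grid} takes over the roles of the random quantizer, the firewall construction, and the reduction to compact support. The limit for the uniform cube does not have to be established first. Section~\ref{subsec:compare} gives an itemized comparison.

\noindent\textbf{(3) Fewer hypotheses:}
Of the assumptions in \cite[Theorem~1]{ZGSR}, we use only the existence of posterior densities and the averaged moment condition.

\subsection{Related works}

The high-rate formula for a single distribution is due to Zador \cite{Zador} and Bucklew and Wise \cite{BW}. Its reference proof, and the closest to ours, is that of Graf and Luschgy \cite[Theorem~6.2]{GL}; see \cite[Section~1.2]{Aydin} for an outline and history. Proofs on manifolds \cite{Gruber,Kloeckner,AI} and recent extensions \cite{BP,DI} follow a similar plan. There are also approaches through $\Gamma$-convergence \cite{BJR} and through a general theory of short-range functionals \cite{HSV}.

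Several ingredients below are classical. Step densities, tiling by scaled copies of one codebook, the optimal allocation of points among cubes, and spending a small fraction of the points on an error term all appear in \cite{GL}. So does the idea of adding points to isolate cubes from one another, now called a firewall. Stability under $L^1$ perturbations is used by Kloeckner \cite{Kloeckner} for compact supports, and Aydin \cite{Aydin} abstracts the role of Pierce-type bounds in such approximations.

Pierce's inequality is from \cite{Pierce}; see also \cite[Lemma~6.6]{GL} and the variants in \cite{DV,AI}. Our grid is a product of scalar companders in the sense of Bennett \cite{Bennett}, with Pareto quantiles where the usual proof of that inequality has random points. Product grids are known to suffice for it \cite{PS}. Our contribution is the way the pointwise bound is used to merge or remove the stages of the known proof.

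On the estimation side, the reduction to posterior quantization and the use of dominated convergence are from \cite{ZGSR}. Merhav \cite{Merhav} gives Bayesian and minimax lower bounds for finite list sizes.

\subsection{Notation}

Boldface letters are vectors, and $[1:k]=\{1,\ldots,k\}$. A \emph{list} is a finite nonempty set $A\subset\R^d$. Its size is $\#A$, and $\dist(\bm x,A)=\min_{\bm a\in A}\|\bm x-\bm a\|_2$. A \emph{cube} $Q$ is closed, axis-parallel, and of volume $|Q|>0$, and $Q_0=[0,1]^d$. Unmarked integrals are Lebesgue integrals over $\R^d$. We put $p\triangleq d/(d+2)$, so that $1/p=1+2/d$. The Zador functional of $f\ge0$ is
\[
\J(f)\triangleq\Big(\int f^p\Big)^{1/p}.
\]

\subsection{Paper structure}

Section~\ref{sec:model} defines the distortions and the Zador constant. Section~\ref{sec:main} states and proves the results, and Section~\ref{sec:conc} concludes. The Appendix, which the main proof does not use, covers posteriors without a density.

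\section{Problem Formulation and Distortion Definitions}\label{sec:model}

Let $\bm X\in\R^d$ be the target, with $\E\|\bm X\|_2^2<\infty$, and let $\bm Y\in\R^m$ be the observation. We write $f_{\bm y}\triangleq f_{\bm X|\bm Y}(\cdot|\bm y)$ for the posterior density.

\subsection{Centralized $k$-List Estimation}

The optimal distortion over measurable maps $g_i:\R^m\to\R^d$ is
\[
D_1(k)\triangleq\inf_{g_1,\ldots,g_k}\E\Big[\min_{1\le i\le k}\|\bm X-g_i(\bm Y)\|_2^2\Big].
\]
For a list $A$ and a function $f\ge0$, set
\[
\Delta(A,f)\triangleq\int\dist(\bm x,A)^2f(\bm x)\,\D\bm x,
\qquad
\Delta_k(f)\triangleq\inf_{\#A\le k}\Delta(A,f).
\]
Then
\begin{equation}\label{eq:posterior}
D_1(k)=\E\big[\Delta_k(f_{\bm Y})\big].
\end{equation}
Indeed, for almost every $\bm y$ the second moment of $f_{\bm y}$ is finite, so $\Delta(A,f_{\bm y})$ is continuous in the points of $A$. The infimum may therefore be taken over the countably many lists with rational coordinates, and it is measurable in $\bm y$. Conditioning on $\bm Y$ gives ``$\ge$''. For ``$\le$'', enumerate the rational lists of size at most $k$ and output the first one that is within $\varepsilon$ of the infimum. This rule is measurable, and $\varepsilon>0$ is arbitrary.

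\subsection{The Zador Constant}

As in \cite[Theorem~6.2]{GL}, the squared-error Zador constant is
\begin{equation}\label{eq:G}
G_d\triangleq\inf_{A}\,(\#A)^{2/d}\,\Delta(A,\one_{Q_0}),
\end{equation}
where $A$ ranges over all lists. It is also often defined as $\lim_k k^{2/d}\Delta_k(\one_{Q_0})$. We do not assume that the two definitions agree, but Proposition~\ref{prop:limit} will show it. Any $N$ balls of radius $N^{-1/d}/4$ cover at most half of $Q_0$, so $G_d\ge1/32>0$.

If $T(\bm x)=\bm x_0+\ell\bm x$ maps $Q_0$ onto a cube $Q$, a change of variables gives
\begin{equation}\label{eq:scaling}
\Delta(T(A),\one_Q)=|Q|^{1/p}\,\Delta(A,\one_{Q_0}).
\end{equation}

\subsection{Decentralized MMSE Benchmark}

Given $\bm X$, let $\bm Y_1,\ldots,\bm Y_k$ be independent, each with the conditional law of $\bm Y$. With $g(\bm y)\triangleq\E[\bm X|\bm Y=\bm y]$, define
\[
W\triangleq\|\bm X-g(\bm Y)\|_2^2,
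\qquad
D_2(k)\triangleq\E\Big[\min_{1\le i\le k}\|\bm X-g(\bm Y_i)\|_2^2\Big].
\]

\section{Main Results in General Dimension}\label{sec:main}

\subsection{Centralized $k$-List Estimation}

\begin{theorem}\label{thm:main}
Suppose that the posterior has a density $f_{\bm y}$ for almost every $\bm y$, and that for some $\delta>0$,
\begin{equation}\label{eq:moment}
\E\big[\sigma(\bm Y)^2\big]<\infty,
\qquad\text{where}\quad
\sigma(\bm y)\triangleq\Big(\int\|\bm x\|_2^{2+\delta}f_{\bm y}(\bm x)\,\D\bm x\Big)^{1/(2+\delta)}.
\end{equation}
Then $0<\E[\J(f_{\bm Y})]<\infty$ and
\begin{equation}\label{eq:main}
D_1(k)=G_d\,k^{-2/d}\,\E\big[\J(f_{\bm Y})\big]+o\big(k^{-2/d}\big).
\end{equation}
Consequently, $D_1(k)=\Theta(k^{-2/d})$.
\end{theorem}

Condition \eqref{eq:moment} is part of Assumption~2 of \cite[Theorem~1]{ZGSR}, so Theorem~\ref{thm:main} contains that result. For the proof, fix
\[
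w(\bm x)\triangleq(1+\|\bm x\|_2)^{2+\delta},
\qquad
K\triangleq36d/\delta^2.
\]

\begin{lem}[Reserve grid]\label{lem:grid}
For every $n\ge1$ there is a list $B_n$ of size at most $n$ such that
\begin{equation}\label{eq:grid}
\dist(\bm x,B_n)^2\le K\,n^{-2/d}\,w(\bm x)\qquad\text{for all }\bm x\in\R^d.
\end{equation}
\end{lem}
\begin{IEEEproof}
Let $q$ be the largest positive integer with $(2q-1)^d\le n$, so that $n^{1/d}<2q+1\le3q$. The function $\phi(u)=u^{-2/\delta}-1$ maps $(0,1]$ onto $[0,\infty)$. Let $B_n$ consist of the vectors whose coordinates are among the $2q-1$ numbers $\pm\phi(i/q)$, $i\in[1:q]$. Since $|\phi'|$ is decreasing, rounding $u$ up to a multiple of $1/q$ moves $t=\phi(u)$ by at most
\[
\frac{|\phi'(u)|}{q}=\frac{2}{\delta q}\,(1+t)^{1+\delta/2}.
\]
Apply this to the absolute value of each coordinate of $\bm x$ and sum the squares.
\end{IEEEproof}

The lemma leads directly to Zador's formula for one density.

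\begin{proposition}\label{prop:limit}
If $f\ge0$ and $\int fw<\infty$, then $k^{2/d}\Delta_k(f)\to G_d\,\J(f)<\infty$ as $k\to\infty$.
\end{proposition}
\begin{IEEEproof}
Fix $\varepsilon\in(0,1)$. Choose $s=\sum_{j=1}^Mc_j\one_{Q_j}$, with $M\ge1$, $c_j>0$, and pairwise disjoint cubes $Q_j$, such that
\[
\int|f-s|\,w\le\varepsilon^{1/p}.
\]
(Approximate $f$ in $L^1(w\,\D\bm x)$ by a nonnegative continuous function of compact support, make it constant on the cells of a fine mesh, and shrink the cells slightly.) Put $b_j=c_j^p|Q_j|$ and $b=\sum_jb_j$, so that $\J(s)=b^{1/p}$.

Let $n=\lceil\varepsilon k\rceil$. By \eqref{eq:grid}, every list $A\supseteq B_n$ satisfies
\begin{equation}\label{eq:swap}
|\Delta(A,f)-\Delta(A,s)|\le K\,n^{-2/d}\int|f-s|\,w\le K\varepsilon\,k^{-2/d}.
\end{equation}

\emph{Converse.} Take any list of size at most $k$, and let $A$ be its union with $B_n$. This does not increase the distortion. Let $A_j$ be the set of points of $A$ that are nearest to some $\bm x\in Q_j$, and let $k_j=\#A_j\ge1$. By \eqref{eq:grid}, these points lie within distance $O(n^{-1/d})$ of $Q_j$, uniformly over lists. The cubes are at positive distance from one another, so for large $k$ the sets $A_j$ are disjoint and $\sum_jk_j\le k+n$. By \eqref{eq:G}, \eqref{eq:scaling}, and Jensen's inequality with weights $b_j/b$,
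\begin{equation}\label{eq:lower}
\Delta(A,s)=\sum_jc_j\,\Delta(A_j,\one_{Q_j})
\ge G_d\sum_jb_j\Big(\frac{k_j}{b_j}\Big)^{-2/d}
\ge\frac{G_d\,\J(s)}{(k+n)^{2/d}}.
\end{equation}

\emph{Achievability.} By \eqref{eq:G}, there is a list $P$, of some size $N$, with $N^{2/d}\Delta(P,\one_{Q_0})\le G_d+\varepsilon$. For large $k$, cut $Q_j$ into $q_j^d$ equal cubes, where
\[
q_j=\bigg\lfloor\Big(\frac{(k-n)\,b_j}{N\,b}\Big)^{1/d}\bigg\rfloor.
\]
Let $A$ consist of $B_n$ and one scaled copy of $P$ for each small cube. Then $\#A\le k$. Since $Nq_j^d/b_j\sim(k-n)/b$, \eqref{eq:scaling} gives
\begin{equation}\label{eq:upper}
\Delta(A,s)\le(G_d+\varepsilon)\sum_jb_j\Big(\frac{Nq_j^d}{b_j}\Big)^{-2/d}
=\frac{(G_d+\varepsilon+o(1))\,\J(s)}{(k-n)^{2/d}}.
\end{equation}

\emph{Limit.} By \eqref{eq:swap}--\eqref{eq:upper},
\[
\frac{G_d\,\J(s)}{(1+\varepsilon)^{2/d}}-K\varepsilon-o(1)
\le k^{2/d}\Delta_k(f)
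\le\frac{(G_d+\varepsilon)\,\J(s)}{(1-\varepsilon)^{2/d}}+K\varepsilon+o(1).
\]
Moreover, $w^{-d/2}$ is integrable because $\delta>0$, and H\"older's inequality gives
\[
\int|f^p-s^p|\le\int|f-s|^p\le\Big(\int|f-s|\,w\Big)^p\Big(\int w^{-d/2}\Big)^{1-p}
\le\varepsilon\Big(\int w^{-d/2}\Big)^{1-p}.
\]
Thus $\J(f)<\infty$, and $\J(s)\to\J(f)$ as $\varepsilon\to0$. Let $k\to\infty$ and then $\varepsilon\to0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
For almost every $\bm y$, the number $\sigma=\sigma(\bm y)$ is positive and finite, so Proposition~\ref{prop:limit} applies to $f_{\bm y}$. Using the list $\sigma B_k$, then \eqref{eq:grid} and Minkowski's inequality, we obtain for all $k$
\begin{equation}\label{eq:dominate}
k^{2/d}\Delta_k(f_{\bm y})\le K\sigma^2\int w(\bm x/\sigma)f_{\bm y}(\bm x)\,\D\bm x\le2^{2+\delta}K\,\sigma(\bm y)^2.
\end{equation}
By \eqref{eq:posterior}, \eqref{eq:moment}, and dominated convergence, $k^{2/d}D_1(k)\to G_d\,\E[\J(f_{\bm Y})]<\infty$. The limit is positive, since $G_d>0$ and $\J$ is positive on probability densities.
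\end{IEEEproof}

\subsection{Decentralized MMSE Benchmark}

The other half of the comparison in \cite{ZGSR} already has an elementary proof. For completeness we include that argument in condensed form, without its optimization step.

\begin{theorem}[{\cite[Theorem~2]{ZGSR}}]\label{thm:dec}
Let $C,\alpha,a_0>0$ be such that $\mathbb P(W\le a)\le Ca^\alpha$ for all $a\in[0,a_0]$. If $a^\star\triangleq[C(1+\alpha k)]^{-1/\alpha}\le a_0$, then $D_2(k)\ge\e^{-1/\alpha}a^\star$. Hence $D_2(k)=\Omega(k^{-1/\alpha})$.
\end{theorem}
\begin{IEEEproof}
Markov's inequality, conditional independence, and Jensen's inequality give
\[
\frac{D_2(k)}{a^\star}\ge\E\big[\mathbb P(W>a^\star\mid\bm X)^k\big]
\ge\mathbb P(W>a^\star)^k
\ge\Big(1+\frac1{\alpha k}\Big)^{-k}\ge\e^{-1/\alpha},
\]
where the last two steps use the hypothesis and $1+t\le\e^t$.
\end{IEEEproof}

\subsection{Comparison with the Established Proof}\label{subsec:compare}

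The table compares our proof of Theorem~\ref{thm:main} with that of \cite{ZGSR} when the results cited there are proved as in \cite{GL,RW}.

\begin{center}
\small
\begin{tabular}{p{0.21\linewidth}p{0.39\linewidth}p{0.29\linewidth}}
\hline
Task & Established route & This paper\\
\hline
Uniform cube & Preliminary limit theorem & Not needed\\
Separating the cubes & Firewall in each cube, with its own limit & The grid $B_n$\\
Counting points & Subsequential limits of the proportions & Jensen's inequality at fixed $k$\\
General densities & Compact supports first, then truncation & Inequality \eqref{eq:swap}\\
Bound uniform in $k$ & Pierce's random quantizer & The grid $\sigma B_k$\\
Measurable lists & Interchange for normal integrands & First good rational list\\
\hline
\end{tabular}
\end{center}

\begin{remark}[Why the bound is pointwise]
In its usual form, Pierce's inequality bounds the average error of a list that may depend on the distribution. Lemma~\ref{lem:grid} gives more in two respects. Its grid does not depend on the distribution, so \eqref{eq:swap} compares $f$ and $s$ on the same list and in both directions. It also bounds the error at every point, which is what separates the sets $A_j$.
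\end{remark}

\begin{remark}[Singular parts]
Theorem~6.2 of \cite{GL} also covers laws without a density, which \cite[Theorem~1]{ZGSR} excludes. The table does not count that part of its proof. The Appendix recovers this case from the same grid.
\end{remark}

\section{Conclusion}\label{sec:conc}

The exact high-rate law of $k$-list estimation follows from one explicit grid, one step-function approximation, and the scaling of cubes. The argument needs no smoothness of the posterior and no prior result of quantization theory. It does not give a rate for the remainder in \eqref{eq:main}. A rate would require quantitative control of the step function $s$ and of the size of a nearly optimal list in \eqref{eq:G}.

\appendix[Posteriors with a Singular Part]

We show that \eqref{eq:main} holds for arbitrary posteriors $\mu_{\bm y}$ under \eqref{eq:moment}, if $\sigma(\bm y)$ is computed from $\mu_{\bm y}$ and $f_{\bm y}$ denotes the density of its absolutely continuous part. The leading coefficient may then be zero. Define $\Delta$ and $\Delta_k$ for measures as for densities. The proofs of \eqref{eq:posterior} and \eqref{eq:dominate} apply to $\mu_{\bm y}$ unchanged, the case $\sigma(\bm y)=0$ being trivial. It remains to show that $k^{2/d}\Delta_k(\mu)\to G_d\,\J(f)$ for a probability measure $\mu=f\,\D\bm x+\nu$ with $\nu$ singular and $\int w\,\D\mu<\infty$.

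Fix $\eta>0$. The measure $\nu$ is carried by a null set, which is covered by countably many cubes of total volume less than $\eta$. Finitely many of them have a union $U$ with $\int_{\R^d\setminus U}w\,\D\nu\le\eta$. Since $U$ is compact and has volume less than $\eta$, for large $n$ it meets at most $n$ cells of the mesh of side $(\eta/n)^{1/d}$. The centers of these cells, together with $B_n$, give
\[
\Delta_{2n}(\nu)\le\big(d\,\eta^{2/d}+K\eta\big)\,n^{-2/d}.
\]
As $\eta$ is arbitrary and $\Delta_n(\nu)$ is nonincreasing, $\Delta_n(\nu)=o(n^{-2/d})$. Now take $n=\lceil\varepsilon k\rceil$ in
\[
\Delta_k(f)\le\Delta_k(\mu)\le\Delta_{k-n}(f)+\Delta_n(\nu),
\]
apply Proposition~\ref{prop:limit}, and let $\varepsilon\to0$.

\end{document}
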